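\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Top}{top}

\begin{document}

\begin{abstract}
In this work, we study what the sub-barrier certificates of black-box agents imply about collisions in the network they form. We assume that the certificates have linear gains and that the agents have independent noises. We first prove a pathwise comparison principle. Under a small-gain condition, the certificates of all agents at all times are dominated by a linear system with the same gains, driven by i.i.d.\ additive noise whose moments of order below one are finite. For a family of bounded-degree topologies, this holds uniformly in the network size and the horizon \emph{if and only if} the family has subexponential growth. We then consider the worst-case risk that prescribed agents collide at prescribed times. We determine its logarithm up to a factor that tends to one, uniformly in the size and the horizon, as the offsets and initial levels of the certificates become small relative to their collision levels. Under small gain and subexponential growth, it is given by a covering problem. On any bounded-degree topology whose gains have row sums bounded away from one, it is attained by a linear network with i.i.d.\ noise. Finally, we apply our results to the certificate constants reported for a platoon of $100$ vehicles. With no further data, the bound on their joint collision drops from $10^{-2}$ to $10^{-63}$.
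\end{abstract}

\title[Asymptotically Sharp Composition of Collision Risks]{Asymptotically Sharp Composition of Collision Risks under Independent Noises: A Linear Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A network of autonomous vehicles is too large to be verified as one system, and models of its members are seldom available. It is therefore natural to certify each vehicle separately, from data, and to derive the risk of the network from these certificates. The result can only be as good as the rule that combines them. This matters most for events involving many vehicles: an operator or an insurer needs to know whether a pile-up is about as likely as a single collision or exponentially less likely.

Barrier certificates bound collision probabilities through an inequality on the expected one-step change of a nonnegative function~\cite{Kushner,Prajna}. Compositional methods find one such function per agent, merge them by a sum or a maximum, and apply a scalar maximal inequality~\cite{Anand,Nejati}. Lavaei, Di Lillo, Censi and Frazzoli~\cite{Source} developed this approach for black-box vehicles; later data-driven work is surveyed in~\cite{Survey}. Their small-gain theorem bounds the probability that all $M$ agents are in their collision sets at once. For identical agents, this bound does not decrease with $M$. Converse theorems are known for certificates on the full state space, \emph{e.g.,}~\cite{Xue}. To our knowledge, the best bound that follows from \emph{local} certificates has not been determined.

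Our main contribution is to show that linear networks with independent additive noise are close to the worst case. For linear gains and independent noises, we prove three results.

First, under a small-gain condition and subexponential growth of the topology, every certified network can be coupled so that it stays below a linear network with the same gains (Theorem~\ref{Thm:dich}). One coupling serves all monotone collision events. The dominating noise has all moments of order below one, whereas linear networks whose noise has a finite mean are themselves certified. Among families of bounded degree, the growth condition is also necessary.

Second, under the same conditions, the worst-case risk of any pile-up has an explicit exponent in the limit of small offsets (Theorem~\ref{Thm:cover}). For platoons, this gives the exponential rate of the tail of the number of simultaneous collisions (Corollary~\ref{Cor:platoon}).

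Third, although the pathwise comparison fails under exponential growth, linear networks still attain the worst-case exponent of every pile-up in that limit. This holds on all bounded-degree topologies under a row-sum small-gain condition (Theorem~\ref{Thm:relaxed}).

For deterministic systems, comparison with a linear system is classical~\cite{Bellman,Sogokon} and follows by induction. In the stochastic case, induction compares only expectations: an agent may gamble with whatever value it receives from its neighbors, so its fluctuations are multiplicative and adaptive. Matrix versions of Ville's inequality~\cite{WangRamdas} concern the semidefinite order rather than independence between agents. Joint collisions in platoons are analyzed in~\cite{Somarakis,Liu}, for known linear Gaussian models. Joint extremes of linear and max-linear functions of heavy-tailed variables are studied in~\cite{Das,Gissibl}, and we borrow from that literature the picture of a few large shocks covering a set of targets.

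Our main tool is a random attribution of each certificate value to a single earlier source. Its analysis uses the max-stability identity of random utility theory~\cite{Yellott}. It also yields a product inequality in the spirit of van den Berg and Kesten~\cite{BK}.

Section~\ref{Sec:problem} describes the systems, and Section~\ref{Sec:SBC} defines certificates and the worst-case risk. Section~\ref{Sec:comp} presents the comparison principle. Section~\ref{Sec:pile} treats pile-ups, and Section~\ref{Sec:relaxed} removes the growth condition for them. A platoon serves as a running example. The proofs are collected in the Appendix.

\section{Problem Description}\label{Sec:problem}

\subsection{Preliminaries and Notation}
Inequalities between vectors are componentwise, $\vee$ is the componentwise maximum, and $y_+=\max\{y,0\}$. A random variable $Z$ is \emph{Fr\'echet} if $\PP\{Z\le z\}=e^{-1/z}$ for $z>0$, \emph{i.e.,} if $1/Z$ is standard exponential. We use two known facts.

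\emph{Max-stability.} Let $\xi_\nu$ be finitely many independent Fr\'echet variables, and let $m_\nu\ge0$ have sum $\mu>0$. Then $\max_\nu m_\nu\xi_\nu$ has the law of $\mu Z$. The maximizing index is independent of the maximum and equals $\nu$ with probability $m_\nu/\mu$.

\emph{Strassen's theorem}~\cite{Strassen}. For random vectors in $\R^n$, write $\Xi\preceq\Xi'$ if $\EE g(\Xi)\le\EE g(\Xi')$ for all bounded, measurable, nondecreasing $g$. In this case the vectors can be coupled so that $\Xi\le\Xi'$ almost surely.

For a family $\mathcal G$ of finite undirected graphs of uniformly bounded degree, $n_r$ denotes the largest number of vertices in a ball of radius $r$ in a member of $\mathcal G$. The family has \emph{subexponential growth} if $r^{-1}\log n_r\to0$. For example, paths have $n_r\le2r+1$. Vehicles in the plane with a minimal separation and a bounded interaction range have $n_r=O(r^2)$.

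\subsection{Stochastic Multi-Agent Systems}
We consider $M$ agents with Borel state spaces $X_i$ and dynamics
\[
x_i(k+1)=f_i(x_i(k),w_i(k),\varsigma_i(k)),\qquad 0\le k<T.
\]
The interaction $w_i(k)$ is a measurable function of the joint state $x(k)$. The maps $f_i$ are measurable and unknown. Each sequence $\varsigma_i$ is i.i.d.\ with an unknown law. The following is assumed throughout.

\begin{assumption}\label{As:ind}
All the noises $\varsigma_i(k)$ and initial states $x_i(0)$ are mutually independent.
\end{assumption}

A \emph{site} is a pair $v=(i,k)$ in $V=\{1,\dots,M\}\times\{0,\dots,T\}$. It \emph{collides} if $x_i(k)$ lies in the collision set $X_{c_i}\subseteq X_i$. We write $\mathcal K\subseteq V$ for the random set of colliding sites.

{\bf Case Study: Vehicle Platooning.} In the platoon of~\cite{Source}, each vehicle is influenced only by its predecessor, and $M=T=100$. The event bounded there is that all vehicles are in their collision sets at some common time.

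\section{Sub-Barrier Certificates and Worst-Case Risk}\label{Sec:SBC}

\begin{definition}\label{Def:SBC}
Let $\Gamma$ be a nonnegative $M\times M$ matrix, and let $\gamma_i,\psi_i,\lambda_i>0$. A network is \emph{certified} with these constants if there are measurable functions $\mathcal B_i:X_i\to[0,\infty)$ such that $\EE\,\mathcal B_i(x_i(0))\le\gamma_i$, $\mathcal B_i\ge\lambda_i$ on $X_{c_i}$, and for every joint state $x$,
\begin{equation}\label{Eq:drift}
\EE\big[\mathcal B_i(f_i(x_i,w_i,\varsigma_i))\big]\le\sum_{j}\Gamma_{ij}\mathcal B_j(x_j)+\psi_i .
\end{equation}
A \emph{topology} is a graph on the agents in which $i\neq j$ are adjacent whenever $\Gamma_{ij}>0$.
\end{definition}

The sub-barrier certificates of~\cite{Source} satisfy $\mathcal B_j\ge\alpha_j\|x_j\|^2$ and have the right-hand side $\kappa_i\mathcal B_i+\rho_i\|w_i\|^2+\psi_i$ in~\eqref{Eq:drift}. They fit Definition~\ref{Def:SBC} with $\Gamma_{ii}=\kappa_i$ and $\Gamma_{ij}=\rho_i/\alpha_j$ for each agent $j$ that influences $i$. Deterministic initial states with $\mathcal B_i\le\gamma_i$ are included. The small-gain condition of~\cite{Source} says that the column sums of $\Gamma$ are below one. Most of our results need only the following, which holds if all column sums, or all row sums, are at most $\kappa$.

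\begin{assumption}\label{As:sg}
There is $\kappa\in(0,1)$ such that, for all $r\ge0$, every entry of $\Gamma^r$ is at most $\kappa^r$.
\end{assumption}

For $v=(i,k)$, put $Y_v=\mathcal B_i(x_i(k))$ and $\lambda_v=\lambda_i$. The \emph{offset} $\psi_v$ is $\gamma_i$ if $k=0$ and $\psi_i$ otherwise. For $u=(j,l)$, the \emph{lag} is $r(u,v)=k-l$. Set $G(v,u)=(\Gamma^{k-l})_{ij}$ if $l\le k$, and $G(v,u)=0$ otherwise. Finally, let
\[
p(u,v)=\frac{\psi_uG(v,u)}{\lambda_v},\qquad \bar\psi=\max_u\psi_u,\qquad \varepsilon=\frac{\bar\psi}{\min_i\lambda_i}.
\]

\begin{definition}
A \emph{monotone collision event} is a family $F$ of subsets of $V$ that is closed under taking supersets. Its \emph{worst-case risk} $\Risk(F)$ is the supremum of $\PP\{\mathcal K\in F\}$ over all networks certified with the given constants. For $S\subseteq V$, the event $S\subseteq\mathcal K$ is a \emph{pile-up}, and its worst-case risk is written $\Risk(S)$.
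\end{definition}

Thus $\Risk$ is the best bound that any compositional rule can derive from the constants. All optimality claims below have this meaning.

Given independent noises $\omega_u\ge0$, the \emph{linear network} is
\begin{equation}\label{Eq:lin}
D(0)=\omega(0),\qquad D(k+1)=\Gamma D(k)+\omega(k+1).
\end{equation}
Equivalently, $D_v=\sum_uG(v,u)\omega_u$. Its colliding sites are $\mathcal K_D=\{v:D_v\ge\lambda_v\}$. If $\EE\,\omega_u\le\psi_u$ for all $u$, it is certified by $\mathcal B_i(y)=y$. When the law of $\omega_u$ depends on time, we append a clock to the state.

\begin{remark}
Suppose that a data-driven procedure returns a certificate for agent $i$ that is valid with confidence $1-\beta_i$. Then all upper bounds below hold simultaneously with confidence $1-\sum_i\beta_i$, as in~\cite{Source}. No further samples are needed.
\end{remark}

\begin{remark}
Assumption~\ref{As:ind} cannot be dropped. If $\Gamma=0$ and identical agents share one noise, all of them can collide at time $1$ with probability $\psi_i/\lambda_i$. The sum rule of~\cite{Source} remains valid for such a noise, which explains why its bound does not decrease with $M$.
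\end{remark}

\section{Pathwise Comparison with Linear Networks}\label{Sec:comp}

We begin with a bound that requires neither a small-gain condition nor a growth condition.

\begin{theorem}\label{Thm:path}
Consider a certified network with a topology in $\mathcal G$, and put $\Phi_r=2(r+1)^3n_r$. On an extension of the probability space, there are i.i.d.\ Fr\'echet variables $(Z_u)_{u\in V}$ such that, almost surely,
\begin{equation}\label{Eq:path}
Y_v\le\sum_{u:\,G(v,u)>0}G(v,u)\,\psi_u\big(1+\Phi_{r(u,v)}Z_u\big)\qquad\text{for all }v\in V.
\end{equation}
\end{theorem}

The joint law of the right-hand sides depends only on the constants. It can be simulated without access to the agents, which gives an upper bound for every monotone collision event.

Under small gain and subexponential growth, the factors $\Phi_r$ can be absorbed into the noise. The next theorem shows that this growth condition is exactly what a linear comparison requires.

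\begin{theorem}\label{Thm:dich}
For a family $\mathcal G$ of uniformly bounded degree, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal G$ has subexponential growth.
\item[(b)] For each $\kappa\in(0,1)$, there is a random variable $\zeta\ge0$, with $\EE\zeta^s<\infty$ for all $s\in(0,1)$, that has the following property. Every certified network that has a topology in $\mathcal G$ and satisfies Assumption~\ref{As:sg} with this $\kappa$ can be coupled with i.i.d.\ copies $\zeta_u$ of $\zeta$ so that, almost surely,
\[
\mathcal B_i(x_i(k))\le D_i(k)\qquad\text{for all }i\le M,\ k\le T,
\]
where $D$ is the linear network~\eqref{Eq:lin} with $\omega_u=\bar\psi\zeta_u$.
\end{enumerate}
If $n_r=O(r^d)$, one can take $\PP\{\zeta>t\}=O(t^{-1}\log^{d+3}t)$.
\end{theorem}

\begin{remark}
The order of the moments in (b) is the best possible, since a single site forces $\PP\{\zeta\ge t\}\ge1/t$ for $t\ge1$. Moreover, suppose that (b) applies and all offsets equal $\bar\psi$. Let $D^-$ be the linear network with i.i.d.\ noise $\bar\psi\zeta^-_u$, where $\zeta^-$ has mean one and a tail of order $t^{-1}\log^{-2}t$. Then $D^-$ is certified, so
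\[
\PP\{\mathcal K_{D^-}\in F\}\le\Risk(F)\le\PP\{\mathcal K_D\in F\}
\]
for \emph{every} monotone collision event $F$. Under polynomial growth, the two sides refer to the same linear system, with noise tails that differ by a power of a logarithm.
\end{remark}

\section{Compositionality Results for Pile-Ups}\label{Sec:pile}

In a linear network, a source $u$ can emit a shock of size $t_u\psi_u$ with probability $1/t_u$. This shock makes every site with $t_up(u,v)\ge1$ collide. The cheapest way of producing a pile-up $S$ in this manner has cost
\begin{equation}\label{Eq:J}
J(S)=\min\Big\{\sum_{u}\log t_u:\ t\in[1,\infty)^V,\ \max_ut_up(u,v)\ge1\ \text{ for all }v\in S\Big\}.
\end{equation}
We now show that nonlinear dynamics cannot do substantially better.

\begin{theorem}\label{Thm:cover}
Let $\mathcal G$ have subexponential growth, and let $\kappa,s\in(0,1)$. There is $\varepsilon_0>0$, depending only on $\mathcal G$, $\kappa$ and $s$, with the following property. If a topology lies in $\mathcal G$, Assumption~\ref{As:sg} holds and $\varepsilon\le\varepsilon_0$, then
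\[
e^{-J(S)}\le\Risk(S)\le e^{-sJ(S)}\qquad\text{for all }S\subseteq V.
\]
The lower bound holds for all constants.
\end{theorem}

{\bf Case Study: Vehicle Platooning (continued).} A homogeneous platoon has $\Gamma_{ii}=a>0$, $\Gamma_{i,i-1}=b>0$, and no other gains. For real $0\le j\le r$, with $0\log0=0$ and $c(0,0)=0$, define
\begin{align*}
c(r,j)&=j\log\frac{j}{rb}+(r-j)\log\frac{r-j}{ra},\\
I&=\inf_{j\ge0,\ r\ge j+1}\max\{c(r,j),c(r,j+1)\}.
\end{align*}
Let $N_k$ be the number of vehicles that collide at time $k$.

\begin{corollary}\label{Cor:platoon}
Let $a+b<1$, $\gamma_i=\psi_i=\psi$ and $\lambda_i=\lambda>\psi$. Then $I\ge\log\frac{1-a}{b}>0$. For $s\in(0,1)$ and $\delta>0$, the following hold.
\begin{enumerate}
\item[(i)] There is $\varepsilon_0=\varepsilon_0(a,b,s,\delta)>0$ such that every certified platoon with $\psi/\lambda\le\varepsilon_0$ satisfies $\PP\{N_k\ge m\}\le e^{-sIm+\delta M}$ for all $k$ and $m$.
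\item[(ii)] There is $C=C(a,b,\delta,\psi/\lambda)$ such that, for all $k\ge C$ and $m\le M$, some certified platoon satisfies $\PP\{N_k\ge m\}\ge e^{-(I+\delta)m-C}$.
\end{enumerate}
\end{corollary}

For small offsets, a simultaneous collision of a fixed fraction of the platoon therefore remains unlikely over horizons that are exponential in $M$.

\section{Relaxed Compositional Approach}\label{Sec:relaxed}

In this section, we drop the growth condition. By Theorem~\ref{Thm:dich}, the pathwise comparison is then lost. For pile-ups, however, linear networks remain the worst case to leading exponential order.

\begin{theorem}\label{Thm:relaxed}
Let $\Delta\ge1$ and $\kappa,s\in(0,1)$. There are $\varepsilon_0>0$ and a random variable $\zeta\ge0$ with $\EE\zeta\le1$, depending only on $\Delta$, $\kappa$ and $s$, with the following property. Suppose that a topology has degrees at most $\Delta$, the row sums of $\Gamma$ are at most $\kappa$, and $\varepsilon\le\varepsilon_0$. Let $D$ be the linear network with $\omega_u=\psi_u\zeta_u$, for i.i.d.\ copies $\zeta_u$ of $\zeta$. Then
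\[
\PP\{S\subseteq\mathcal K_D\}\le\Risk(S)\le\PP\{S\subseteq\mathcal K_D\}^{s}\qquad\text{for all }S\subseteq V.
\]
\end{theorem}

The proof rests on a product inequality that involves no constants (Lemma~\ref{Lem:product}). For platoons, the same inequality gives a fully explicit bound, with no small-gain condition.

\begin{proposition}\label{Prop:explicit}
Consider a certified homogeneous platoon with constants $a,b,\gamma,\psi,\lambda$. Suppose that $z\ge1$ satisfies
\begin{equation}\label{Eq:z}
z\Big(\gamma(a+bz)^k+\psi\sum_{r<k}(a+bz)^r\Big)\le\lambda .
\end{equation}
Then any $m$ given vehicles all collide at time $k$ with probability at most $z^{-m}$.
\end{proposition}

{\bf Case Study: Vehicle Platooning (continued).} The constants reported in~\cite{Source} are $a=0.99$, $b=0.009$, $\gamma=0.1$, $\psi=10^{-4}$ and $\lambda=10$. For $z=4.5$ and $k\le100$, the left-hand side of~\eqref{Eq:z} is below $9.4$. Hence all $100$ vehicles collide at a common time with probability at most
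\[
101\cdot4.5^{-100}<10^{-63},
\]
compared with the bound $10^{-2}$ given there. Any ten given vehicles do so with probability below $3\cdot10^{-5}$.

This calculation compares two compositional rules on the same constants. We have not validated the constants themselves, and the rounded polynomial printed in~\cite{Source} is slightly negative at some states.

\section{Discussion}

In this work, we compared certified networks having linear gains and independent noises with linear networks. Under small gain and bounded degree, a pathwise comparison holds exactly for topologies of subexponential growth. For pile-ups, we obtained the worst-case exponent in the limit of small offsets. We also showed that linear networks attain it on all bounded-degree topologies under a row-sum condition.

The thresholds $\varepsilon_0$ produced by our proofs can be very small when $\kappa$ is close to one, so Proposition~\ref{Prop:explicit} is the better numerical tool for platoons. We have not determined the best power of the logarithm in Theorem~\ref{Thm:dich}. Nor have we determined the worst-case risk of general monotone events under exponential growth.

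\section{Appendix}

\subsection{Additional Lemmas}

We first construct the random attribution. Put $\Gamma(v,v')=G(v,v')$ if $r(v',v)=1$, and $\Gamma(v,v')=0$ otherwise. Then
\begin{equation}\label{Eq:green}
G(v'',v)=\one\{v''=v\}+\sum_{v'}G(v'',v')\Gamma(v',v).
\end{equation}

We process the sites one by one in order of time, and give each site $v$ a \emph{source} $\sigma(v)\in V$. The site $v$ receives the following \emph{inputs}:
\begin{itemize}
\item its own input, with mass $\psi_v$ and label $v$;
\item for each $v'$ with $\Gamma(v,v')>0$, an input with mass $\Gamma(v,v')Y_{v'}$ and label $\sigma(v')$.
\end{itemize}
Their total mass is $\mu_v=\psi_v+\sum_{v'}\Gamma(v,v')Y_{v'}>0$. Using fresh randomness, we select one input with probability proportional to its mass, and let $\sigma(v)$ be its label. By induction, every label $u$ received by $v$ satisfies $G(v,u)>0$.

Let $\mathcal F_n$ be generated by the states and sources of the first $n$ sites, and let $v$ be the $n$-th site. By Assumption~\ref{As:ind} and Definition~\ref{Def:SBC},
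\begin{equation}\label{Eq:cond}
\EE[Y_v\mid\mathcal F_{n-1}]\le\mu_v,\quad\text{and $Y_v$, $\sigma(v)$ are independent given }\mathcal F_{n-1}.
\end{equation}

We denote the mass, label and receiving site of an input $\nu$ by $m_\nu$, $\sigma_\nu$ and $\bar\nu$. After $n$ steps, $\nu$ is \emph{pending} if $\bar\nu$ is unprocessed and $\nu$ either is an own input or comes from a processed site. The masses and labels of pending inputs are $\mathcal F_n$-measurable.

\begin{lemma}\label{Lem:step}
Let $Y\ge0$ with $\EE Y\le\mu$, let $Z$ be an independent Fr\'echet variable, and let $\mu,\alpha>0$ and $\beta\ge0$. Then
\[
\alpha(Y-\mu)_+\vee\beta YZ\preceq(\alpha+\beta)\mu Z .
\]
\end{lemma}

\begin{lemma}\label{Lem:innov}
For each $u$, let $\pi_u$ be a positive function on $\{v:G(v,u)>0\}$ with sum at most one. On an extension of the probability space, there are i.i.d.\ Fr\'echet variables $Z_u$ such that, almost surely,
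\[
Y_v-\mu_v\le\frac{G(v,u)\psi_uZ_u}{\pi_u(v)}\qquad\text{for all }v\in V\text{ and }u=\sigma(v).
\]
\end{lemma}

\begin{lemma}\label{Lem:product}
For distinct sites $u_1,\dots,u_q$ and any sites $v_1,\dots,v_q$,
\[
\PP\big\{v_j\in\mathcal K\text{ and }\sigma(v_j)=u_j\text{ for all }j\big\}\le\prod_{j}p(u_j,v_j).
\]
\end{lemma}

\subsection{Proofs of Statements}

\begin{proof}\textbf{(Lemma~\ref{Lem:step})}
Fix $z>0$ and put $t=\mu+z/\alpha$. The left-hand variable is at most $z$ with probability
\[
\EE\big[\one\{Y\le t\}e^{-\beta Y/z}\big]\ge\EE g(Y),\qquad g(y)=(1-y/t)_+e^{-\beta y/z}.
\]
The function $g$ is a product of two nonnegative, nonincreasing, convex functions, so it is nonincreasing and convex. Jensen's inequality gives
\[
\EE g(Y)\ge g(\mu)=\frac{e^{-\beta\mu/z}}{1+\alpha\mu/z}\ge e^{-(\alpha+\beta)\mu/z}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{Lem:innov})}
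Put $\alpha_u(v)=\pi_u(v)/G(v,u)$ if $G(v,u)>0$, and $\alpha_u(v)=0$ otherwise. Let $h_u(v)=\sum_{v''}\alpha_u(v'')G(v'',v)$. Then $h_u(u)\le1$, and~\eqref{Eq:green} gives
\begin{equation}\label{Eq:h}
h_u(v)=\alpha_u(v)+\beta_u(v),\qquad\beta_u(v)=\sum_{v'}h_u(v')\Gamma(v',v).
\end{equation}

Attach to the inputs i.i.d.\ Fr\'echet variables $\xi_\nu$, independent of everything else. Define $\Xi^n\in[0,\infty)^V$, after $n$ steps, by
\[
\Xi^n_u=\max_{\substack{v\text{ processed}\\ \sigma(v)=u}}\alpha_u(v)(Y_v-\mu_v)_+\ \vee\max_{\substack{\nu\text{ pending}\\ \sigma_\nu=u}}h_u(\bar\nu)\,m_\nu\xi_\nu ,
\]
where an empty maximum is zero. We claim that $\Xi^n\preceq\Xi^{n-1}$.

Let $v$ be the $n$-th site. Condition on $\mathcal F_{n-1}$ and on the variables $\xi_\nu$ of the inputs that are pending both before and after step $n$. The terms common to $\Xi^{n-1}$ and $\Xi^n$ then form a fixed vector $y$. Let $\mathbf e_u$ denote the unit vectors.

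In $\Xi^{n-1}$, discard all inputs of $v$ except the one that maximizes $m_\nu\xi_\nu$, and let $U$ be its label. By max-stability,
\[
\Xi^{n-1}\ge y\vee h_U(v)\mu_vZ\,\mathbf e_U,
\]
where $U$ has the conditional law of $\sigma(v)$, and $Z$ is Fr\'echet and independent of $U$.

On the other hand, all inputs leaving $v$ have the label $\sigma(v)$, so $\Xi^n=y\vee W\mathbf e_{\sigma(v)}$ for a scalar $W$. Given $\sigma(v)=u$, max-stability shows that $W$ has the law of
\[
\alpha_u(v)(Y_v-\mu_v)_+\vee\beta_u(v)Y_vZ',
\]
with $Z'$ Fr\'echet and independent of $Y_v$. By~\eqref{Eq:cond}, \eqref{Eq:h} and Lemma~\ref{Lem:step}, this law is dominated by that of $h_u(v)\mu_vZ$. Averaging over $u$ and over the conditioning proves the claim.

Initially, only own inputs are pending, so $\Xi^0\preceq(\psi_uZ_u)_u$ for i.i.d.\ Fr\'echet variables $Z_u$. Hence $\Xi^{|V|}\preceq(\psi_uZ_u)_u$. Take the coupling given by Strassen's theorem, and draw $(Z_u)$ from its conditional law given $\Xi^{|V|}$. For $u=\sigma(v)$, we obtain $\alpha_u(v)(Y_v-\mu_v)\le\Xi^{|V|}_u\le\psi_uZ_u$.
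\end{proof}

\begin{proof}\textbf{(Lemma~\ref{Lem:product})}
After $n$ steps, let
\[
W_j^n=Y_{v_j}\one\{v_j\text{ processed},\ \sigma(v_j)=u_j\}+\sum_{\substack{\nu\text{ pending}\\ \sigma_\nu=u_j}}G(v_j,\bar\nu)\,m_\nu .
\]
Let $v$ be the $n$-th site, $g_j=G(v_j,v)$, and $\theta_j=\PP\{\sigma(v)=u_j\mid\mathcal F_{n-1}\}$. By~\eqref{Eq:green}, there are $\mathcal F_{n-1}$-measurable $y_j\ge0$ with
\[
W_j^{n-1}=y_j+g_j\theta_j\mu_v,\qquad W_j^n=y_j+g_jY_v\one\{\sigma(v)=u_j\}.
\]
At most one of these indicators is nonzero, because the $u_j$ are distinct. Hence~\eqref{Eq:cond} gives
\[
\EE\Big[\prod_jW^n_j\,\Big|\,\mathcal F_{n-1}\Big]\le\prod_jy_j+\sum_jg_j\theta_j\mu_v\prod_{l\ne j}y_l\le\prod_jW_j^{n-1}.
\]
Since $W_j^0=G(v_j,u_j)\psi_{u_j}$, it follows that
\[
\EE\prod_jY_{v_j}\one\{\sigma(v_j)=u_j\}\le\prod_jG(v_j,u_j)\psi_{u_j}.
\]
Markov's inequality completes the proof.
\end{proof}

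\begin{proof}\textbf{(Theorem~\ref{Thm:path})}
For fixed $u$, at most $n_j$ sites $v'$ at lag $j$ satisfy $G(v',u)>0$. We may therefore apply Lemma~\ref{Lem:innov} with $1/\pi_u(v')=(j+1)(j+2)n_j$, where $j=r(u,v')$. Iterating the definition of $\mu_v$ gives
\begin{align*}
Y_v&=\sum_{v'}G(v,v')\big(\psi_{v'}+Y_{v'}-\mu_{v'}\big)\\
&\le\sum_uG(v,u)\psi_u+\sum_u\psi_uZ_u\sum_{v':\,G(v',u)>0}\frac{G(v,v')G(v',u)}{\pi_u(v')}.
\end{align*}
For each $0\le j\le r(u,v)$, the products $G(v,v')G(v',u)$ with $r(u,v')=j$ sum to $G(v,u)$. Finally,
\[
\sum_{j\le r}(j+1)(j+2)n_j\le\tfrac13(r+1)(r+2)(r+3)\,n_r\le\Phi_r.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:dich})}
\emph{(a) implies (b).} Put
\[
\ell(z)=\Big\lfloor\frac{2(\log z)_+}{\log(1/\kappa)}\Big\rfloor,\qquad C_0=\sum_{r\ge0}n_r\Phi_r\kappa^{r/2}<\infty .
\]
Consider a term of~\eqref{Eq:path} with lag $r$. If $r\le\ell(Z_u)$, then $\Phi_r\le\Phi_{\ell(Z_u)}$. Otherwise $Z_u\le\kappa^{-r/2}$. There are at most $n_r$ terms with lag $r$, and each has $G(v,u)\le\kappa^r$. So the quantities $G(v,u)\Phi_rZ_u$ of the second kind sum to at most $C_0$. Since $G(v,v)=1$, we conclude that
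\[
Y_v\le\sum_uG(v,u)\bar\psi\zeta_u,\qquad\zeta_u=1+C_0+\Phi_{\ell(Z_u)}Z_u .
\]
Subexponential growth gives $\Phi_{\ell(z)}=z^{o(1)}$, so all moments of $\zeta$ of order below one are finite. If $n_r=O(r^d)$, then $\Phi_{\ell(z)}=O(\log^{d+3}z)$, which gives the stated tail.

\emph{(b) implies (a).} Suppose that (b) holds and (a) fails, and let $\Delta$ bound the degrees. Since $n_{r+r'}\le n_rn_{r'}$, Fekete's lemma gives $\varrho>0$ with $n_r\ge e^{\varrho r}$ for all $r$.

Take $r$ large and a breadth-first tree of a ball of radius $r$ with $n_r$ vertices. Some level of this tree has at least $e^{\varrho r}/(r+1)$ vertices, which we call leaves. Descend from the root to a leaf, always entering a child whose subtree has the most leaves. There are at most $r\Delta$ side branches, and they contain all leaves but one. Hence some vertex $o$ has two children whose subtrees each contain at least $N=\lceil e^{\varrho r/2}\rceil$ leaves. Choose sets $L_1,L_2$ of $N$ leaves in these subtrees. They lie at a common depth $q\le r$ below $o$, and $N\le\Delta^r$.

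Put the gain $g=1/(2\Delta)$ on each edge of the paths from $o$ to $L_1\cup L_2$, directed away from $o$. Set all other gains to zero. Then Assumption~\ref{As:sg} holds with $\kappa=1/2$. Let
\[
\gamma_i=\psi_i=1,\qquad\lambda_i=\lambda=(2\Delta)^{6r},\qquad t=\frac{\lambda}{Ng^q}\ge1,\qquad T=q+1 .
\]
Consider the following network, with states in $[0,\infty)$ starting from zero:
\begin{itemize}
\item agent $o$ moves to $t$ with probability $1/t$, and to $0$ otherwise;
\item an interior agent of the paths moves to $gy$, where $y$ is the state of its parent;
\item an agent in $L_1\cup L_2$ whose parent has state $y$ moves to $\lambda$ with probability $\min\{1,gy/\lambda\}$, and to $0$ otherwise;
\item all other agents stay at $0$.
\end{itemize}
It is certified by $\mathcal B_i(y)=y$. Let $E$ be the event that both $L_1$ and $L_2$ contain an agent with value at least $\lambda$ at time $q+1$. If $x_o(1)=t$, the chosen leaves reach $\lambda$ at that time independently, each with probability $1/N$. Thus
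\begin{equation}\label{Eq:nonlin}
\PP\{E\}\ge\frac{(1-e^{-1})^2}{t}\ge\frac{Ng^q}{3\lambda}.
\end{equation}

In the linear network of (b), the value of a leaf at time $q+1$ is $\sum_{d=0}^qg^{q-d}\zeta_{(i_d,d+1)}$, where $o=i_0,i_1,\dots,i_q$ is the path to that leaf. So $E$ requires one of two things. Either $g^q\zeta_{(o,1)}\ge\lambda/(r+1)$, or each of two disjoint sets of at most $rN$ noises contains one of size at least $\lambda/(r+1)$. With $c_s=\EE\zeta^s$, the probability of $E$ in the linear network is therefore at most
\[
c_s\Big(\frac{(r+1)g^q}{\lambda}\Big)^s+\Big(rNc_s\Big(\frac{r+1}{\lambda}\Big)^s\Big)^2 .
\]
For $s\in[3/4,1)$, its ratio to the right-hand side of~\eqref{Eq:nonlin} is at most
\[
3c_s(r+1)(2\Delta)^{7r(1-s)}e^{-\varrho r/2}+3c_s^2(r+1)^4(2\Delta)^{-r}.
\]
For a fixed $s$ close enough to one, this tends to zero as $r\to\infty$. Since $E$ is increasing, this contradicts the domination in (b).
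\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:cover})}
Let $t$ attain~\eqref{Eq:J}. Consider the certified linear network in which $\omega_u=t_u\psi_u$ with probability $1/t_u$, and $\omega_u=0$ otherwise. All its noises are nonzero with probability $e^{-J(S)}$, and then $S\subseteq\mathcal K_D$. This proves the lower bound.

For the upper bound, put $\eta=(1-s)/2$ and $s'=1-\eta$. Since $p(u,v)\le\varepsilon\kappa^{r(u,v)}$, we can choose $\varepsilon_0\le1$ so that, for every $v$,
\begin{equation}\label{Eq:small}
\sum_{u:\,p(u,v)>0}\Phi_{r(u,v)}\,p(u,v)^\eta\le\varepsilon_0^\eta\sum_{r\ge0}n_r\Phi_r\kappa^{\eta r}\le\eta .
\end{equation}

Take the variables $Z_u$ of Theorem~\ref{Thm:path}, and define the independent random sets
\[
A_u=\big\{v:\ p(u,v)>0,\ Z_u\ge p(u,v)^{-s'}\big\}.
\]
If $v$ lies in no $A_u$, then~\eqref{Eq:path} and~\eqref{Eq:small} give $Y_v/\lambda_v\le2\eta<1$. Hence $\mathcal K\subseteq\bigcup_uA_u$. The Fr\'echet density is at most $z^{-2}$, and $s'-s=\eta$. Therefore
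\begin{equation}\label{Eq:moment}
\sum_u\EE\big[Z_u^{s/s'}\one\{v\in A_u\}\big]\le\frac1\eta\sum_up(u,v)^\eta\le1 .
\end{equation}

We show by induction on $|S|$ that $\PP\{S\subseteq\bigcup_uA_u\}\le e^{-sJ(S)}$. The empty set is trivial, so fix $v\in S$. If $v\in A_u$, then $Z_u\ge1$, and multiplying $t_u$ by $Z_u^{1/s'}$ in~\eqref{Eq:J} covers $A_u$. Hence
\[
J(S)\le J(S\setminus A_u)+(\log Z_u)/s' .
\]
Given $Z_u$, the other sets cover $S\setminus A_u$ with probability at most $e^{-sJ(S\setminus A_u)}$, by independence and the induction hypothesis. Using~\eqref{Eq:moment}, we obtain
\[
\PP\Big\{S\subseteq\bigcup_uA_u\Big\}\le\sum_u\EE\big[\one\{v\in A_u\}e^{-sJ(S\setminus A_u)}\big]\le e^{-sJ(S)}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{Cor:platoon})}
The function $c$ is continuous, positively homogeneous, and convex in $j$. The difference $c(r,j)-j\log\frac{1-a}{b}$ is $r$ times the relative entropy between Bernoulli laws with means $j/r$ and $1-a$. This gives $c\ge0$ and the bound on $I$. By homogeneity,
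\begin{equation}\label{Eq:span}
\max\{c(r,j_0),c(r,j_1)\}\ge I(j_1-j_0)\qquad(0\le j_0\le j_1\le r).
\end{equation}
If $v$ lies $j$ vehicles behind $u$ at lag $r$, then $G(v,u)=\binom rja^{r-j}b^j$. For $0\le j\le r$, the standard entropy bounds on binomial coefficients give
\begin{equation}\label{Eq:binom}
\frac{e^{-c(r,j)}}{r+1}\le G(v,u)\le e^{-c(r,j)}.
\end{equation}

(i) We use the notation of the preceding proof, with $\kappa=a+b$ and $\varepsilon_0\le e^{-I}$. Let $A_u^k$ be the part of $A_u$ at time $k$. Suppose that it is nonempty, and that its extreme members lie $j_0\le j_1$ vehicles behind $u$. By~\eqref{Eq:span} and~\eqref{Eq:binom},
\[
(\log Z_u)/s'\ge\log(1/\varepsilon)+I(j_1-j_0)\ge I|A_u^k| .
\]
Since $N_k\le\sum_u|A_u^k|$, independence and the first inequality in~\eqref{Eq:moment} give
\[
\EE e^{sIN_k}\le\prod_u\Big(1+\EE\big[Z_u^{s/s'}\one\{A_u^k\neq\emptyset\}\big]\Big)\le\exp\Big(\frac{M\varepsilon^\eta}{\eta}\sum_rn_r\kappa^{\eta r}\Big).
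\]
This is at most $e^{\delta M}$ for small $\varepsilon_0$, and Markov's inequality proves (i).

(ii) Scale a rational near-minimizer in the definition of $I$. This yields integers $\ell\ge1$, $j\ge0$ and $r\ge j+\ell$ with
\[
\max\{c(r,j),c(r,j+\ell)\}+\log\frac{r+1}{\varepsilon}\le(I+\delta)\ell .
\]
Let $k\ge r$. By convexity and~\eqref{Eq:binom}, a shock of cost $(I+\delta)\ell$ at $(i,k-r)$ covers all vehicles with indices in $[i+j,i+j+\ell]$ at time $k$. Cover the vehicles $j+1,\dots,m$ with at most $\lceil m/\ell\rceil$ such shocks, and cover the first $j$ vehicles individually. The total cost is at most $(I+\delta)(m+\ell)+j\log(1/\varepsilon)$. The linear network from the lower bound of Theorem~\ref{Thm:cover} proves (ii).
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:relaxed})}
The first inequality holds because $D$ is certified. For the second, we bound the risk by a sum over minimal covers of $S$, and then show that a linear network nearly attains this sum.

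\emph{Step 1: Blocks and constants.} Choose $s_0\in(0,1)$ with $(\Delta+1)^{1-s_0}\kappa^{s_0}<1$. A row of $\Gamma^r$ has sum at most $\kappa^r$ and at most $(\Delta+1)^r$ nonzero entries. H\"older's inequality therefore gives
\[
\sum_up(u,v)^{s_0}\le C_1\varepsilon^{s_0},\qquad C_1=C_1(\Delta,\kappa).
\]
Put $t_0=(1+s_0)/2$. Choose $\eta\in(0,1)$ so small that $(1+\eta)s_0\le t_0<1-\eta$ and
\[
\theta:=\frac{1-\eta-t_0}{1+3\eta-t_0}\ge s .
\]
Let $\varepsilon_0=e^{-L}$ and $c_\ell=(1+\eta)^\ell L$ for integers $\ell\ge0$, where $L\ge1$ is chosen below.

A \emph{block} is a pair $\tau=(u,\ell)$, with source $u$ and level $\ell$. It has the cost $c_\tau=c_\ell$ and the set
\[
A_\tau=\{v\in S:\ p(u,v)>e^{-c_{\ell+1}}\}.
\]
The sets of a given source increase with the level. Their sites have lag at most $2c_\tau/\log(1/\kappa)$, so $|A_\tau|\le e^{C_2c_\tau}$ for some $C_2=C_2(\Delta,\kappa)>0$. Put
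\[
\delta=\frac{\eta^2}{4C_2},\qquad K=4\sum_{i\ge0}\sum_{m\ge1}(m+1)2^{-\delta i}e^{-\delta(m-1)},\qquad\varphi(n)=Kn^\delta .
\]
For $L$ large in terms of $\Delta$, $\kappa$ and $s$, we have $\sum_\ell e^{-\eta c_\ell}\le1/2$, as well as
\begin{align}
\sum_{\tau:\,v\in A_\tau}e^{-t_0c_\tau}&\le\tfrac12&&\text{for all }v\in S,\label{Eq:kraft}\\
\prod_{\ell'\le\ell}\big(1+\varphi(|A_{(u,\ell')}|)\big)&\le e^{\eta c_\ell}&&\text{for all }(u,\ell).\label{Eq:levels}
\end{align}
Indeed, consecutive costs differ by at least $\eta L$. So a source $u$ contributes at most $2p(u,v)^{t_0/(1+\eta)}\le2p(u,v)^{s_0}$ to~\eqref{Eq:kraft}. In~\eqref{Eq:levels}, each factor is at most $e^{2\delta C_2c_{\ell'}}$, and $\sum_{\ell'\le\ell}c_{\ell'}\le2c_\ell/\eta$.

For a finite set $H$ of blocks, let $c(H)$ be its total cost. Let $\Top H$ consist of the highest block in $H$ of each source.

\emph{Step 2: Exploration.} For $R\subseteq S$, call $H=(\tau_1,\dots,\tau_n)$ an \emph{$R$-sequence} if the sets $R_1=R$ and $R_{j+1}=R_j\setminus A_{\tau_j}$ decrease strictly to $R_{n+1}=\emptyset$. Its blocks are distinct, and those of one source appear in increasing order of level. Put
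\[
W_R(H)=\prod_{j=1}^n\frac{|A_{\tau_j}\cap R_j|}{|R_j|}.
\]

Given a certified network, generate an $S$-sequence as follows. Choose $v_j$ uniformly from $R_j$ with fresh randomness. Let $\tau_j$ be the lowest block of source $\sigma(v_j)$ whose set contains $v_j$. Then $p(\sigma(v_j),v_j)\le e^{-c_{\tau_j}}$.

For each possible outcome $(v_j,\tau_j)_j$, apply Lemma~\ref{Lem:product} to the last occurrence of each source. Summing over the choices $v_j\in A_{\tau_j}\cap R_j$ gives
\begin{equation}\label{Eq:explore}
\Risk(S)\le\sum_{S\text{-sequences }H}W_S(H)\,e^{-c(\Top H)} .
\end{equation}

\emph{Step 3: Counting sequences.} For a finite set $P$ of blocks, let
\[
\Sigma(R,P)=\sum_{R\text{-sequences }H\supseteq P}W_R(H)\,e^{-c(\Top(H\setminus P))}.
\]
We prove by induction on $|R|$ that
\begin{equation}\label{Eq:pool}
\Sigma(R,P)\le\varphi_R(P):=\prod_{\tau\in P}\varphi(|A_\tau\cap R|).
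\end{equation}
This is clear for $R=\emptyset$. Otherwise, write $n_\tau=|A_\tau\cap R|$. We may assume $n_\tau\ge1$ for all $\tau\in P$, since both sides vanish if not. We split the sum according to the first block $\tau$ of $H$.

Suppose first that $\tau\in P$, and put
\[
y_\tau=\sum_{\tau'\in P}\frac{|A_\tau\cap A_{\tau'}\cap R|}{n_{\tau'}}\ge1 .
\]
By the induction hypothesis and $1-y\le e^{-y}$, the sequences starting with $\tau$ contribute at most
\[
\frac{n_\tau}{|R|}\,\varphi_{R\setminus A_\tau}(P\setminus\{\tau\})\le\varphi_R(P)\,\frac{n_\tau}{|R|}\,\frac{e^{-\delta(y_\tau-1)}}{Kn_\tau^\delta}.
\]
Group the blocks of $P$ by the integers $i\ge0$ and $m\ge1$ with $2^i\le n_\tau<2^{i+1}$ and $m\le y_\tau<m+1$. Let $N$ be the sum of $n_\tau$ over one group. With all sums taken over that group, the Cauchy--Schwarz inequality gives
\[
\frac{N^2}{|R|}\le\sum_{\tau,\tau'}|A_\tau\cap A_{\tau'}\cap R|\le\sum_\tau2^{i+1}y_\tau\le2(m+1)N .
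\]
Thus $N\le2(m+1)|R|$. By the choice of $K$, the first blocks in $P$ contribute at most $\varphi_R(P)/2$ in total.

Suppose next that $\tau\notin P$. Let $Q$ be the set of blocks of $H\setminus P$ with the same source as $\tau$. Its lowest block is $\tau$; let $\tau^*$ be its highest. The sequences with a given $Q$ contribute at most
\[
\frac{n_\tau}{|R|}\,e^{-c_{\tau^*}}\,\Sigma\big(R\setminus A_\tau,(P\cup Q)\setminus\{\tau\}\big)\le\frac{n_{\tau^*}}{|R|}\,e^{-c_{\tau^*}}\varphi_R(P)\,\varphi_S(Q).
\]
By~\eqref{Eq:levels}, the sum of $\varphi_S(Q)$ over all $Q$ with highest block $\tau^*$ is at most $e^{\eta c_{\tau^*}}$. Averaging~\eqref{Eq:kraft} over $v\in R$ gives
\[
\sum_{\tau^*}\frac{n_{\tau^*}}{|R|}\,e^{-(1-\eta)c_{\tau^*}}\le\frac12 .
\]
So these sequences also contribute at most $\varphi_R(P)/2$, and~\eqref{Eq:pool} follows.

\emph{Step 4: Minimal covers.} Let $\Theta_R(t)=\sum_Ce^{-tc(C)}$, where $C$ ranges over the inclusion-minimal sets of blocks that cover $R$.

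For each $S$-sequence $H$, choose a minimal cover $C\subseteq\Top H$ of $S$. Let $P$ consist of the blocks of $H$ whose sources occur in $C$. Then $\Top P=C$ and $c(\Top H)=c(C)+c(\Top(H\setminus P))$. By~\eqref{Eq:explore}, \eqref{Eq:pool} and~\eqref{Eq:levels},
\[
\Risk(S)\le\sum_Ce^{-c(C)}\sum_{P:\,\Top P=C}\varphi_S(P)\le\Theta_S(1-\eta).
\]

If $C$ is a minimal cover of $R$ and $\tau\in C$, then $C\setminus\{\tau\}$ is a minimal cover of $R\setminus A_\tau$. Hence, for any $v\in R$,
\[
\Theta_R(t_0)\le\sum_{\tau:\,v\in A_\tau}e^{-t_0c_\tau}\,\Theta_{R\setminus A_\tau}(t_0).
\]
By induction and~\eqref{Eq:kraft}, $\Theta_R(t_0)\le1$ for all $R\subseteq S$. Since $1-\eta=\theta(1+3\eta)+(1-\theta)t_0$, H\"older's inequality yields
\begin{equation}\label{Eq:holder}
\Risk(S)\le\Theta_S(1+3\eta)^\theta .
\end{equation}

\emph{Step 5: The linear network.} Declare the blocks \emph{active} independently, with probabilities $e^{-(1+2\eta)c_\tau}$, and put
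\[
\zeta_u=\sum_{\ell\ge0}e^{c_{\ell+1}}\,\one\{(u,\ell)\text{ is active}\}.
\]
These variables are i.i.d.\ with mean $\sum_\ell e^{-\eta c_\ell}\le1$. If $\tau$ is active, then $A_\tau\subseteq\mathcal K_D$.

Let $X$ be the number of minimal covers of $S$ all of whose blocks are active. It is finite almost surely. Fix a minimal cover $C$. Any minimal cover $C''$ consists of $C'=C''\cap C$ and a minimal cover of the sites that $C'$ leaves uncovered. There are $2^{|C|}$ choices of $C'$, and $\Theta_R(1+2\eta)\le1$ for all $R$. Hence $\EE[X\mid C\text{ active}]\le2^{|C|}$.

As in de Caen's inequality~\cite{deCaen}, Jensen's inequality now gives
\begin{align*}
\PP\{X>0\}&=\sum_C\PP\{C\text{ active}\}\,\EE[1/X\mid C\text{ active}]\\
&\ge\sum_C2^{-|C|}e^{-(1+2\eta)c(C)}\ge\Theta_S(1+3\eta),
\end{align*}
where the last step uses $e^{-\eta c_\tau}\le1/2$. The event $X>0$ implies $S\subseteq\mathcal K_D$. Together with~\eqref{Eq:holder} and $\theta\ge s$, this completes the proof.
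\end{proof}

\begin{proof}\textbf{(Proposition~\ref{Prop:explicit})}
For $p(u,v)>0$, let $j(u,v)\ge0$ be the vehicle index of $v$ minus that of $u$. By the binomial theorem and~\eqref{Eq:z}, every site $v$ at time $k$ satisfies
\begin{equation}\label{Eq:gen}
\sum_{u:\,p(u,v)>0}p(u,v)\,z^{j(u,v)+1}\le1 .
\end{equation}

Explore the $m$ given sites as follows. At step $l$, let $v_l$ be the remaining site with the largest vehicle index, and put $u_l=\sigma(v_l)$. Remove all sites whose vehicle index is at least that of $u_l$, and repeat until none is left.

The vehicle indices of the $u_l$ decrease strictly, so these sources are distinct. Step $l$ removes at most $j(u_l,v_l)+1$ sites, and $v_l$ is determined by $u_1,\dots,u_{l-1}$. By Lemma~\ref{Lem:product}, the probability in question is at most
\[
\sum_{(u_l)}\prod_lp(u_l,v_l)\le z^{-m}\sum_{(u_l)}\prod_lp(u_l,v_l)\,z^{j(u_l,v_l)+1}.
\]
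The last sum is at most one, by~\eqref{Eq:gen} and induction on the number of remaining sites.
\end{proof}

\end{document}
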